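\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\intd}[1]{\,\mathrm{d}#1}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{A Bernstein Inequality For Strongly Mixing Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
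\maketitle

\begin{abstract}
We prove Bernstein inequalities for stationary Markov random fields on $\Z^N$ which have a bounded interaction and are strongly mixing at an arbitrary rate. For $N=2$, the inequality for independent variables holds up to a constant. Our main result concerns $N=3$, where we also assume an Efron--Stein inequality; for nearest neighbor fields, $\alpha(1)<1/4$ suffices. A sum of centered local statistics which are bounded by $B$, and whose variances add up to $v$, then has the tail bound $2\exp(-c\min\{\epsilon^2/v,(\epsilon/B)^{2/3}\})$. The exponent $2/3$ can be replaced by $1$ if there is only one stationary Gibbs measure, and it cannot be improved otherwise.
\end{abstract}

\section{Introduction}

Bernstein's inequality bounds the tail of a sum of independent, centered random variables by $2\exp\{-c\epsilon^2/(v+B\epsilon)\}$, where $B$ bounds the summands and $v$ is the sum of their variances. For sequences with exponentially decreasing $\alpha$-mixing coefficients, a bound of this type holds up to logarithmic factors, see \citet{mpr}. The known bounds on the lattice $\Z^N$ are much weaker. For a fixed deviation of the mean over a cube with $\mathbf n$ sites, the inequality of \citet{vkf} has an exponent of order $\mathbf n^{1/(N+1)}$ up to logarithms, in place of $\mathbf n$. The same loss appears in the regression rates of \citet{krebs}. Related inequalities under near-epoch dependence are given by \citet{yuan}.

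The motivating examples of \citet{vkf} are Markov random fields, which model noise in images, and spatio-temporal data. Concentration for Markov fields is usually derived from a condition that controls all boundary conditions at once, as in \citet{sz} and \citet{kuelske}, or from a coupling or a coding of the field, as in \citet{cckr} and \citet{cgt}. A mixing coefficient is a property of a single measure and is hardly affected by rare boundary conditions. But it is the rare boundary conditions which govern large deviations. Gaussian concentration is incompatible with a second stationary Gibbs measure \citep{cmru}, and in the Ising model at low temperature large deviations are only of surface order \citep{schonmann,pisztora}.

In this article we ask which Bernstein inequality holds for a stationary Markov random field with bounded interaction that is strongly mixing in the sense of \citet{vkf}. In the plane it is the classical one. In dimension three we assume in addition an Efron--Stein (Poincar\'e) inequality for the law of the field. For nearest neighbor fields this holds as soon as the trivial bound $\alpha(1)\le 1/4$ is strict. The standard argument \citep{aida} then gives the exponent $\mathbf n^{1/2}$. We show that the exponent is always at least $\mathbf n^{2/3}$, the size of the surface, and that only two cases are possible. Either the stationary Gibbs measure is unique and the classical inequality holds, or it is not unique and the surface order is attained. No correlation inequality and no assumption on the temperature is used. In every dimension, strong mixing alone gives an inequality with the classical variance term and a remainder which does not depend on the sample size.

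The main tool is an estimate for rare events. Exponential mixing shows that conditioning on an event of probability $e^{-q}$ has little effect beyond a distance of order $q$. We show that a distance of order $\sqrt q$ is enough. Prescribing the boundary of a cube of side $L$ costs $q=O(L^{N-1})$, so dimension three is the borderline case.

We do not know whether the additional assumption in dimension three is needed, and we do not claim that our exponents are optimal for $N\ge4$. Nor do we prove that the second of the two cases occurs. The natural candidate is the plus phase of the three-dimensional Ising model, for which droplet heuristics allow a spectral gap, see \citet{huse}, \citet{bodineau} and \citet{cmst}.

Section~\ref{Sec2} fixes the notation. Section~\ref{Sec3} contains the inequalities and their proofs. Two auxiliary results on mixing are proved in the Appendix.

\section{Definitions and Notation}\label{Sec2}

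Let $N\ge2$ and let $d_\infty$ be the maximum distance on $\Z^N$. For $I\subseteq\Z^N$ put
$$I^{+r}=\{s: d_\infty(s,I)\le r\},\qquad \partial_rI=\{s: d_\infty(s,I)=r\},\qquad \Lambda_r(s)=\{s\}^{+r},\qquad \Lambda_r=\Lambda_r(0).$$
Let $E$ be a standard Borel space with a probability measure $\lambda$. We write $X=\{X(s):s\in\Z^N\}$ for the coordinate process on $E^{\Z^N}$ and $\cF(I)=\sigma(X(s):s\in I)$. The law of $X$ is $\mu$, and $\p$, $\E$ and $\|\cdot\|_p$ refer to $\mu$. A function is local if it depends on finitely many sites. The configuration $x^{s,a}$ arises from $x$ by putting the value $a$ at the site $s$. The mixing coefficients are
$$\alpha(k)=\sup\big\{|\p(G\cap G')-\p(G)\p(G')|:\ G\in\cF(I),\ G'\in\cF(J),\ d_\infty(I,J)\ge k\big\},$$
with no restriction on the sizes of $I$ and $J$. The field is strongly mixing if $\alpha(k)\to0$. Likewise, $\rho(k)$ is the supremum of $|\operatorname{Corr}(f,g)|$ over $f\in L^2(\cF(I))$ and $g\in L^2(\cF(J))$ with $d_\infty(I,J)\ge k$.

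Fix a bounded measurable interaction $\Phi:E^{\{0,1\}^N}\to\R$. For a finite set $V$, the kernel $\gamma_V$ keeps a configuration outside $V$ and resamples it in $V$ with a $\lambda^V$-density proportional to $\exp\{-\sum_Q\Phi(x_Q)\}$. The sum runs over the cubes $Q=s+\{0,1\}^N$ which meet $V$. A probability measure $\nu$ is \emph{Gibbs in $V$} if $\nu\gamma_V=\nu$, and it is a \emph{Gibbs measure} if this holds for all finite $V$. Throughout, a \emph{Markov random field} is a field whose law $\mu$ is a Gibbs measure. Bounded interactions of any finite range are brought into this form by grouping sites into blocks. We speak of a \emph{nearest neighbor} field if $\Phi$ is a sum of functions each of which depends only on the two ends of one lattice edge.

If $\nu$ is Gibbs in $V$ and $A\subseteq V$, then $\nu_A$ denotes the $\lambda^A$-density of $X_A$ under $\nu$, in the version obtained by integrating the density of $\gamma_V$. With $b=\exp(2^{N+1}\|\Phi\|_\infty)$, the definition gives the following facts.
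\begin{itemize}
\item[(F1)] Under $\nu$, the conditional density of $k$ sites of $V$ given any other sites lies in $[b^{-k},b^k]$.
\item[(F2)] If $s\in A$ and $\Lambda_1(s)\subseteq V$, then $\nu_A(x^{s,a})/\nu_A(x)=\nu(u_{s,a}\,|\,X_A=x_A)$. Here $u_{s,a}$ is the ratio of the Gibbs weights. It is $\cF(\Lambda_1(s))$-measurable, takes values in $[b^{-1},b]$ and is the same for all $\nu$. In particular, $\nu_A/\mu_A$ does not depend on $x_s$ if $\Lambda_1(s)\subseteq A$.
\item[(F3)] If $V$ is a union of sets $V_i$ at mutual distance at least $2$, then $\gamma_V$ resamples them independently with the kernels $\gamma_{V_i}$. The new values in $V_i$ depend only on the configuration in $\partial_1V_i$.
\item[(F4)] If $\nu$ is Gibbs in $\Lambda_L$, then $\nu\le\exp(CL^{N-1})\,\mu$ on $\cF(\Lambda_L)$.
\end{itemize}
The field satisfies an \emph{Efron--Stein inequality} if there is a $\kappa<\infty$ such that
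\begin{equation}\label{ES}
\Var f\le\kappa\sum_{s}\E(f-\gamma_{\{s\}}f)^2\qquad\text{for all bounded local }f.
\end{equation}
In other words, the heat-bath dynamics has a spectral gap in $L^2(\mu)$. By Proposition~\ref{PropMixing}, a stationary, strongly mixing Markov random field has $\rho(k)\le Ce^{-ck}$. It satisfies \eqref{ES} if $N=2$, and also if it is a nearest neighbor field with $\alpha(1)<1/4$.

The positive constants $c,C$ may change from line to line. They depend only on the field and on the numbers $m$ and $\tau$ below.

\section{Exponential inequalities for $\alpha$-mixing Markov random fields}\label{Sec3}

\begin{theorem}[Bernstein inequality]\label{ThmBernstein}
Let $X$ be a stationary, strongly mixing Markov random field on $\Z^N$. Assume one of the following:
\begin{itemize}
\item[(i)] $N=2$ and $\tau=1$;
\item[(ii)] $N\ge3$, inequality \eqref{ES} holds and $\tau=2/N$;
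\item[(iii)] $N\ge3$ and $0<\tau<1/2$.
\end{itemize}
Then for every $m\in\N$ there is a $c>0$ with the following property. Let $I\subseteq\Z^N$ be finite. For $s\in I$, let $Z(s)$ be $\cF(\Lambda_m(s))$-measurable with $\E Z(s)=0$ and $|Z(s)|\le B$. Put $v=\sum_{s\in I}\Var Z(s)$. Then for all $\epsilon>0$
\begin{equation}\label{EqBernstein}
\p\Big(\Big|\sum_{s\in I}Z(s)\Big|\ge\epsilon\Big)\le2\exp\Big\{-\frac{c\,\epsilon^2}{v+B^{\tau}\epsilon^{2-\tau}}\Big\}.
\end{equation}
\end{theorem}

The proof rests on the next proposition. If $\nu$ is Gibbs in $V$ and $A\subseteq V$, put $g_A=\nu_A/\mu_A$ and
$$\theta_A(q)=\E(g_A-e^q)_+=\sup_{G\in\cF(A)}\{\nu(G)-e^q\mu(G)\},\qquad q\ge0.$$
This quantity increases in $A$ and decreases in $q$, and $\theta_A(0)$ is the total variation distance on $\cF(A)$. If $G\in\cF(V^c)$ and $\mu(G)\ge e^{-q}$, then $\nu=\mu(\cdot\,|\,G)$ is Gibbs in $V$ and has $\theta_V(q)=0$.

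\begin{proposition}\label{PropRare}
Let $X$ be a stationary, strongly mixing Markov random field which satisfies \eqref{ES}. There are constants $C_1,C_2\ge1$ such that the following holds for every finite $\Delta$, every $w\in\N$ and every $\nu$ which is Gibbs in $V=\Delta^{+w}$.
\begin{itemize}
\item[(a)] If $q\ge1$ and $w\ge C_1\sqrt q$, then $\theta_\Delta(q)\le\theta_V(8q)+5e^{-q/2}$.
\item[(b)] If $q\ge0$, $u\ge1$ and $w\ge C_2(\sqrt q+u)$, then $\theta_\Delta(0)\le\theta_V(q)+e^{-u}$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply \eqref{ES} to a log-likelihood ratio which is averaged over many sets between $\Delta$ and $V$. The gain from spreading a change over many layers is familiar from proofs of the Mermin--Wagner theorem, such as that of \citet{pfister}. For the Ising model, \citet{bodineau} tested \eqref{ES} on a function which detects a droplet.

The measure $\bar\nu=(\mu+\nu)/2$ is Gibbs in $V$. Put $F_A=\log(\bar\nu_A/\mu_A)=\log\{(1+g_A)/2\}$ and $V_r=\Delta^{+r}$. We define a random set $\bA$, independent of the field. Choose $r\in\{1,\dots,w\}$ and $z\in[1/2,1]$ uniformly and independently. Then $\bA$ contains $V_{r-1}$, and it contains each site of $V_r\setminus V_{r-1}$ independently with probability $z$. Write $\bE$ for the average over $\bA$, and $\bE_{r,z}$ if $r$ and $z$ are fixed. Set
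$$F=\bE F_{\bA},\qquad|\nabla_sf|^2(x)=\int\big(f(x)-f(x^{s,a})\big)^2\lambda(\mathrm da),\qquad\Gamma=\sum_s|\nabla_sF|^2.$$

\emph{Step 1: gradients are bounded by increments of entropy.} Let $\pi$ be a probability measure with a bounded, positive, $\cF(V)$-measurable $\mu$-density. With the relative entropy $D$, put
$$\phi(A)=D(\pi_A\|\mu_A)+D(\pi_A\|\bar\nu_A).$$
This set function is non-negative and increasing. Since $\bar\nu\ge\mu/2$, we have $\phi(V)\le2D(\pi\|\mu)+\log2$. We claim that for $s\in A$
\begin{align}
\pi(|\nabla_sF_A|^2)&\le C\{\phi(A)-\phi(A\setminus\{s\})\},\label{EqBack}\\
\pi(|\nabla_sF_A|^2)&\le C\{\phi(A\cup\Lambda_1(s))-\phi(A)\}\qquad\text{if }\Lambda_1(s)\subseteq V.\label{EqForw}
\end{align}
We use the Hellinger distance $d(P,P')=\{\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\}^{1/2}$. It dominates the total variation distance and satisfies $d^2\le D$.

For \eqref{EqForw}, let $\mu',\bar\nu',\pi'$ be the conditional laws on $\Lambda_1(s)\setminus A$ given $x_A$. By (F2),
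$$|F_A(x^{s,a})-F_A(x)|=|\log\bar\nu'(u_{s,a})-\log\mu'(u_{s,a})|\le b^2\{d(\pi',\mu')+d(\pi',\bar\nu')\}.$$
Square this, integrate with respect to $\pi$ and use the chain rule for $D$.

For \eqref{EqBack}, let $\mu',\bar\nu',\pi'$ be the conditional densities at $s$ given $x_{A\setminus\{s\}}$. Then $F_A=F_{A\setminus\{s\}}+h(x_s)$ with $h=\log(\bar\nu'/\mu')$, so that $|\nabla_sF_A|^2\le2h(x_s)^2+2\int h^2\intd\lambda$. By (F1), $|h|\le2\log b$ and $\int h^2\intd\lambda\le4b\,d(\mu',\bar\nu')^2$. The inequality $\pi'\le2\mu'+2(\sqrt{\pi'}-\sqrt{\mu'})^2$ gives
$$\int h^2\pi'\intd\lambda\le2b\int h^2\intd\lambda+C\,d(\pi',\mu')^2.$$
The triangle inequality for $d$ and the chain rule now yield \eqref{EqBack}.

\emph{Step 2: averaging.} Fix $r$ and $z$. For $t\in V_r\setminus V_{r-1}$ put $J_t=\bE_{r,z}[\phi(\bA\cup\{t\})-\phi(\bA\setminus\{t\})]\ge0$. The Margulis--Russo formula states that $\sum_tJ_t=\frac{\partial}{\partial z}\bE_{r,z}\phi(\bA)$. If $s\in V_r\setminus V_{r-1}$, then $\bE_{r,z}\pi(|\nabla_sF_{\bA}|^2)\le CJ_s$ by \eqref{EqBack}. If $s\in V_{r-1}$, we use \eqref{EqForw} and add the sites of $\Lambda_1(s)\setminus V_{r-1}$ one at a time. Adding $k$ given sites to $\bA$ amounts to conditioning on an event of probability $z^k\ge2^{-k}$. Hence $\bE_{r,z}\pi(|\nabla_sF_{\bA}|^2)\le C\sum_{t\in\Lambda_1(s)\setminus V_{r-1}}J_t$. We sum over $s$ and average over $z$ and $r$:
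$$\sum_s\bE\,\pi(|\nabla_sF_{\bA}|^2)\le\frac Cw\sum_{r=1}^w\{\phi(V_r)-\phi(V_{r-1})\}\le\frac{C\phi(V)}{w}.$$
If $d_\infty(s,\Delta)=j$, then by (F2) the function $F_{\bA}$ depends on $x_s$ only if $r\in\{j,j+1\}$. The Cauchy--Schwarz inequality therefore gives $|\nabla_sF|^2\le(2/w)\,\bE|\nabla_sF_{\bA}|^2$. We conclude that
$$\pi(\Gamma)\le C_0w^{-2}\{D(\pi\|\mu)+1\}.$$
Put $Y=w^2\Gamma/C_0$ and choose $\pi$ proportional to $e^Y\mu$. Then $\log\E e^Y=\pi(Y)-D(\pi\|\mu)\le1$. Consequently,
\begin{equation}\label{EqGamma}
\|\Gamma\|_k\le Ck/w^2\qquad\text{for all real }k\ge1.
\end{equation}

\emph{Step 3: proof of (a).} Jensen's inequality gives $\E e^F\le1$. So $U=(F-\log2)_+$ vanishes with probability at least $1/2$, and $\E U^{2k}\le2\Var U^k$. We argue as \citet{aida}. By reversibility and (F1), the function $f=U^k$ satisfies
$$\E(f-\gamma_{\{s\}}f)^2=\E\int\big(f(X)-f(y)\big)_+^2\,\gamma_{\{s\}}(X,\mathrm dy)\le bk^2\,\E\big[U^{2k-2}|\nabla_sF|^2\big].$$
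Now \eqref{ES}, H\"older's inequality and \eqref{EqGamma} imply $\|U\|_{2k}^2\le2\kappa bk^2\|\Gamma\|_k\le Ck^3/w^2$. Take $2k=9q$. If $C_1$ is large, then $\|U\|_{9q}\le q/(2e)$, so that $\mu(U>q/2)\le e^{-9q}$. Therefore
$$\nu(U>q/2)\le\theta_V(8q)+e^{-q}.$$
On the other hand, $e^{-F}\le2\,\bE[1/g_{\bA}]$ by Jensen's inequality, and $\nu(g_\Delta/g_A)=\mu(g_\Delta)=1$ whenever $\Delta\subseteq A$. Thus $\nu(g_\Delta e^{-F})\le2$, and Markov's inequality gives
$$\nu(g_\Delta>e^q,\ U\le q/2)\le4e^{-q/2}.$$
Since $\theta_\Delta(q)\le\nu(g_\Delta>e^q)$, this proves (a).

\emph{Step 4: proof of (b).} Put $q_j=8^j(2u+6)$ and let $j_*\ge0$ be minimal with $q_{j_*}\ge q$. Choose an integer $1\le k\le Cu$ with $\rho(k)e^{q_0/2}\le e^{-u}/2$ and put $\Delta'=\Delta^{+k}$. Starting from $\Delta'$, apply (a) successively with $q_0,\dots,q_{j_*-1}$. The total width needed is $\sum_{j<j_*}\lceil C_1\sqrt{q_j}\rceil\le C\sqrt q$, so all sets lie in $V$ if $C_2$ is large. We obtain
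$$\theta_{\Delta'}(q_0)\le\theta_V(q)+5\sum_{j\ge0}e^{-q_j/2}\le\theta_V(q)+e^{-u}/2.$$
By (F2), $g_{\Delta'}$ depends only on the sites in $\partial_k\Delta$. Split it into $\min(g_{\Delta'},e^{q_0})$, whose $L^2$-norm is at most $e^{q_0/2}$, and the rest. For $G\in\cF(\Delta)$ this gives
$$\nu(G)-\mu(G)=\operatorname{Cov}(1_G,g_{\Delta'})\le\rho(k)e^{q_0/2}+\theta_{\Delta'}(q_0)\le\theta_V(q)+e^{-u}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmBernstein}]
Write $S=\sum_{s\in I}Z(s)$. By Markov's inequality it suffices to show that
\begin{equation}\label{EqMoment}
\|S\|_p\le C\big(\sqrt{pv}+Bp^{1/\tau}\big)\qquad\text{for all }p\ge2.
\end{equation}

\emph{Step 1: decomposition into scales.} For $\ell\in\{m,2m,4m,\dots\}$ put $Z_\ell(s)=\gamma_{\Lambda_\ell(s)}Z(s)$. This variable is centered and $\cF(\Lambda_{\ell+1}(s))$-measurable. By (F1), $\gamma_{\Lambda_m(s)}[Z(s)^2]\le C\Var Z(s)$. Hence
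\begin{equation}\label{EqWeights}
|Z_\ell(s)|\le a_s:=\|Z_m(s)\|_\infty\le B\qquad\text{and}\qquad\sum_sa_s^2\le Cv.
\end{equation}
Split $I$ into its residue classes modulo $2\ell+2$. Within one class, (F3) applies to the cubes $\Lambda_\ell(s)$. So any bounded $\cF(\Lambda_{\ell+1}(s))$-measurable variables $Y(s)$ are conditionally independent given the sites outside these cubes. Symmetrization and Khintchine's inequality give
\begin{equation}\label{EqCond}
\Big\|\sum_s\big(Y(s)-\gamma_{\Lambda_\ell(s)}Y(s)\big)\Big\|_p\le C\ell^N\sqrt p\,\Big\|\sum_sY(s)^2\Big\|_p^{1/2}.
\end{equation}
In the same way, the classical Bernstein inequality gives $\|\sum_s(Z(s)-Z_m(s))\|_p\le C(\sqrt{pv}+Bp)$. Put $Q_\ell=\sum_sZ_\ell(s)^2$ and apply \eqref{EqCond} at the scale $2\ell$ to $Y=Z_\ell$. For every scale $r$ we get
\begin{equation}\label{EqTelescope}
\|S\|_p\le C(\sqrt{pv}+Bp)+C\sqrt p\sum_{\ell\le r}\ell^N\|Q_\ell\|_p^{1/2}+\Big\|\sum_sZ_{2r}(s)\Big\|_p.
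\end{equation}

\emph{Step 2: a criterion for $\tau=1$.} Suppose that \eqref{ES} holds and that for every $\zeta>0$ and all sufficiently large $L$
\begin{equation}\label{EqRatio}
\gamma_{\Lambda_{7L}}(y,G)\le e^{\zeta L^2}\mu(G)\qquad\text{for all }y\text{ and all }G\in\cF(\Lambda_L).
\end{equation}
Apply Proposition~\ref{PropRare}(b) to $\nu=\gamma_{\Lambda_{7L}}(y,\cdot)$ with $\Delta=\Lambda_{m+1}$, $V=\Lambda_L$ and $u=\sqrt q=L/(4C_2)$. Since the kernels are consistent, it follows that for all $\ell\in\N$
\begin{equation}\label{EqWeakMixing}
|\gamma_{\Lambda_\ell}(y,G)-\mu(G)|\le Ce^{-c\ell}\qquad\text{for all }y\text{ and all }G\in\cF(\Lambda_{m+1}).
\end{equation}
Thus $|Z_\ell(s)|\le Ce^{-c\ell}a_s$. Letting $r\to\infty$ in \eqref{EqTelescope}, we obtain \eqref{EqMoment} with $\tau=1$. For $N=2$, the two assumptions follow from Proposition~\ref{PropMixing} and (F4). This settles case (i).

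\emph{Step 3: reduction to one scale.} In the cases (ii) and (iii) we have $\tau<1$. Let $r$ be the smallest scale with $r\ge K\log p$, where $K$ is a large constant. In Step 4 we prove the following estimate. If $Y(s)$ is centered and $\cF(\Lambda_{r+1}(s))$-measurable with $|Y(s)|\le y_s$, then
\begin{equation}\label{EqRemainder}
\Big\|\sum_s\gamma_{\Lambda_{2r}(s)}Y(s)\Big\|_p\le C\big(p^{-1}|y|_2+p^{1/\tau}|y|_\infty\big),
\end{equation}
where $|y|_2^2=\sum_sy_s^2$ and $|y|_\infty=\max_sy_s$.

By \eqref{EqWeights}, this bounds the last term of \eqref{EqTelescope} as required. Now let $\ell\le r$. We have $\E Q_\ell\le\rho(\ell-m+1)^2v\le Ce^{-c\ell}v$. Apply \eqref{EqCond} at the scale $2r$ to $Z_\ell(s)^2$, and \eqref{EqRemainder} to $Z_\ell(s)^2-\E Z_\ell(s)^2$ with $y_s=Ba_s$. This gives
$$\|Q_\ell\|_p\le Cr^N\sqrt p\,B\,\|Q_\ell\|_p^{1/2}+Ce^{-c\ell}v+C\big(p^{-1}B\sqrt v+p^{1/\tau}B^2\big).$$
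Since $r\le C\log p$ and $\tau<1$, it follows that $\|Q_\ell\|_p\le C\{(e^{-c\ell}+p^{-2})v+p^{1/\tau}B^2\}$. So the middle term of \eqref{EqTelescope} is at most $C\sqrt{pv}+Cr^Np^{(1+1/\tau)/2}B$. This implies \eqref{EqMoment}.

\emph{Step 4: proof of \eqref{EqRemainder}.} Put $W(s)=\gamma_{\Lambda_{2r}(s)}Y(s)$. If $K$ is large, then $\|W(s)\|_2\le\rho(r)y_s\le p^{-3}y_s$. Fix $k$ with $\rho(k)\le1/4$ and apply Proposition~\ref{PropCrude} in each residue class modulo $4r+2+k$. For every $J\subseteq I$ we obtain
\begin{equation}\label{EqCrude}
\Big\|\sum_{s\in J}W(s)\Big\|_p\le Cr^N\Big(p^{-2}|y|_2+p^2\max_{s\in J}y_s\Big).
\end{equation}
With $J=I$, this proves \eqref{EqRemainder} in case (iii).

In case (ii), the sites with $y_s\le p^{-4}|y|_2$ contribute at most $Cp^{-1}|y|_2$, by \eqref{EqCrude}. The set $I'$ of the other sites has at most $p^8$ elements. Put $u=(r-1)/(2C_2)$ and
$$\cB_0(s)=\{|W(s)|>2y_se^{-u}\},\qquad s\in I'.$$
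Then $\mu(\cB_0(s))\le2e^{-u^2}$. Indeed, suppose that $G=\{W(s)>2y_se^{-u}\}$ had probability at least $e^{-u^2}$. Then $\nu=\mu(\cdot\,|\,G)$ would satisfy $\nu(Y(s))=\nu(W(s))>2y_se^{-u}$, in contradiction to Proposition~\ref{PropRare}(b) with $q=u^2$ and $w=r-1$. The other sign is treated alike. As $p^8e^{-u}\le1$ for large $K$, it remains to show that
\begin{equation}\label{EqCount}
\Big\|\sum_{s\in I'}1_{\cB_0(s)}\Big\|_p\le Cp^{N/2}.
\end{equation}

We follow each of these events through larger and larger cubes, until it is unlikely given the boundary. Put $r_j=2^j(2r+1)$ and $q_j=\delta r_j^2$, and define recursively
$$\cB_{j+1}(s)=\big\{\gamma_{\Lambda_{2r_j-1}(s)}1_{\cB_j(s)}>6e^{-q_j/2}\big\}.$$
Then $\cB_j(s)\in\cF(\Lambda_{r_j}(s))$. We fix $\delta>0$ small in terms of $C_1$ and $C_2$, and then take $K$ large, so that
$$r_j-1\ge C_1\sqrt{q_j},\qquad2e^{-u^2}\le e^{-2q_0},\qquad12p^8\le e^{q_0/8}.$$
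We claim that $\mu(\cB_j(s))\le e^{-2q_j}$ for all $j$. This holds for $j=0$. Suppose that it holds for $j$, while $\mu(\cB_{j+1}(s))>e^{-2q_{j+1}}=e^{-8q_j}$. For $\nu=\mu(\cdot\,|\,\cB_{j+1}(s))$, Proposition~\ref{PropRare}(a) then gives
$$6e^{-q_j/2}<\nu(\cB_j(s))\le e^{q_j}\mu(\cB_j(s))+5e^{-q_j/2}\le6e^{-q_j/2},$$
a contradiction. The claim follows. In particular, $1_{\cB_0(s)}\le\sum_{j\ge0}1_{\cB_j(s)\setminus\cB_{j+1}(s)}$ almost surely.

Fix $j$ and a residue class of $I'$ modulo $4r_j$. Let $R$ count the sites $s$ of this class for which $\cB_j(s)\setminus\cB_{j+1}(s)$ occurs. By (F3), $R$ is conditionally a sum of at most $p^8$ independent indicators with means at most $6e^{-q_j/2}$. Hence
$$\E e^{q_jR/4}\le\exp(6p^8e^{-q_j/4})\le1+e^{-q_j/8}.$$
Since $(t/p)^p\le e^t-1$ for $t\ge0$, we get $\|R\|_p\le(4p/q_j)e^{-q_j/(8p)}$. So the left-hand side of \eqref{EqCount} is at most
$$Cp\sum_{j\ge0}r_j^{N-2}\exp\{-\delta r_j^2/(8p)\}\le Cp^{N/2},$$
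because $N\ge3$ and the $r_j$ grow geometrically. This finishes the proof.
\end{proof}

In dimension three we can determine the best exponent for each individual field.

\begin{theorem}\label{ThmDichotomy}
Let $X$ be a stationary, strongly mixing Markov random field on $\Z^3$ which satisfies \eqref{ES}.
\begin{itemize}
\item[(a)] If $\mu$ is the only stationary Gibbs measure, then \eqref{EqBernstein} holds with $\tau=1$. Moreover, the influence of the boundary decays exponentially in the sense of \eqref{EqWeakMixing}, and there is no other Gibbs measure at all.
\item[(b)] If there is another stationary Gibbs measure, then there are an $a>0$ and a bounded, centered local function whose translates $Z(s)$ satisfy
$$e^{-CL^2}\le\p\Big(\sum_{s\in\Lambda_L}Z(s)\ge a|\Lambda_L|\Big)\le e^{-cL^2}$$
for all large $L$. So \eqref{EqBernstein} holds with $\tau=2/3$ and with no larger $\tau$.
\end{itemize}
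\end{theorem}

\begin{proof}
We begin with (b), where the lower bound is classical. Let $\nu\neq\mu$ be a stationary Gibbs measure. Choose a local $Z(0)$ with $|Z(0)|\le1$, $\mu(Z(0))=0$ and $\nu(Z(0))=2a>0$. The event in question has $\nu$-probability at least $a$, so (F4) gives the lower bound. The upper bound follows from Theorem~\ref{ThmBernstein}(ii).

For (a) it suffices to prove \eqref{EqRatio}, by Step 2 of the last proof. Uniqueness then follows from \eqref{EqWeakMixing}, because $m$ is arbitrary. Thus we have to improve the exponent $O(L^2)$ in (F4) to $o(L^2)$.

For a finite set $A$ and a disjoint set $A'$, let $H(A\,|\,A')$ be the conditional entropy of $X_A$ given $X_{A'}$, with densities taken with respect to $\lambda^A$. We write $\cI(A;A')$ and $\cI(A;A'\,|\,A'')$ for mutual information. By (F1), $-|A|\log b\le H(A\,|\,A')\le0$. Hence $\cI(A;A'\,|\,A'')\le|A|\log b$.

\emph{Step 1: information and total variation.} Let $\beta(A,w)$ be the total variation distance between the law of $(X_A,X_{\partial_wA})$ and the product of its two marginals. Let $k(x_A\,|\,y)$ be the conditional density of $X_A$ given that $X=y$ on $\partial_wA$, and put
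$$\psi_{A,w}(x)=\log k(x_A\,|\,x)-\int\log k(x_A\,|\,y)\,\mu(\mathrm dy).$$
This is a bounded local function. Jensen's inequality and (F1) show that
\begin{equation}\label{EqPsi}
\cI(A;\partial_wA)\le\E\psi_{A,w}\le2|A|\,\beta(A,w)\log b.
\end{equation}
Conversely, for every $\zeta\in(0,1)$ there is a constant $C_\zeta$ such that
\begin{equation}\label{EqBeta}
\beta(A,w+w')\le\zeta\qquad\text{if}\quad w'\ge C_\zeta\{\cI(A;\partial_wA)+1\}^{1/2}.
\end{equation}
To see this, apply Proposition~\ref{PropRare}(b) to $\nu=\mu(\cdot\,|\,X_A)$ with $\Delta=\partial_{w+w'}A$ and $V=\Delta^{+w'}$. The mean of $\theta_\Delta(0)$ over $X_A$ is $\beta(A,w+w')$. Further, $\theta_V(q)\le\nu(\log g_V>q)\le\{D(\nu_V\|\mu_V)+1\}/q$. The mean of $D(\nu_V\|\mu_V)$ is $\cI(A;V)$, and this is at most $\cI(A;\partial_wA)$ because $d_\infty(A,V)\ge w$. So it suffices to take $q=2\{\cI(A;\partial_wA)+1\}/\zeta$ and $u=\log(e/\zeta)$.

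Using \eqref{EqBeta} with $w=1$ and then \eqref{EqPsi}, we find constants $C_\zeta'$ such that
\begin{equation}\label{EqFar}
\cI(A;\partial_wA)\le\zeta|A|\qquad\text{if}\quad w\ge C_\zeta'|A|^{1/2}.
\end{equation}

\emph{Step 2: flat squares.} Put $T_M=\{1,\dots,M\}^2\times\{0\}$ and $T_M^w=\{1,\dots,M\}^2\times\{-w,w\}$. By \eqref{EqFar}, the square $T_M$ decouples at a distance which is a large multiple of $M$. We show that a small multiple suffices: for every $\zeta\in(0,1)$,
\begin{equation}\label{EqPlate}
\beta(T_M,\lceil\zeta M\rceil)\le\zeta\qquad\text{for all sufficiently large }M.
\end{equation}
By stationarity and the subadditivity of entropy, the limit $\iota(w)=\lim_MM^{-2}\cI(T_M;T_M^w)$ exists. The outer boundary of the box $\{1,\dots,M\}^2\times\{1-w,\dots,w-1\}$ consists of $T_M^w$ and at most $CMw$ other sites. So the Markov property gives, for every finite $A$ outside this box,
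\begin{equation}\label{EqSlab}
\cI(T_M;T_M^w)\le\cI(T_M;T_M^w\cup A)\le\cI(T_M;T_M^w)+CMw.
\end{equation}
By the chain rule it follows that for $w'>w$
\begin{equation}\label{EqDifference}
\lim_{L\to\infty}L^{-2}\,\cI(T_L;T_L^w\,|\,T_L^{w'})=\iota(w)-\iota(w').
\end{equation}
In particular, $\iota(w)$ decreases to a limit $\iota(\infty)\ge0$. We claim that $\iota(\infty)=0$.

Fix $\zeta$. By \eqref{EqFar} there is an integer $K=K(\zeta)$ such that for all $M\ge w$ the cube $Q=\Lambda_{KM-1}$ contains $T_M\cup T_M^w$ and satisfies
$$H(T_M\,|\,Q^c)\ge H(T_M)-\zeta M^2,\qquad H(T_M^w\,|\,Q^c)\ge H(T_M^w)-2\zeta M^2.$$
Let $L=2KMn$ and $w'=KM$. Translate $Q$ by the $n^2$ vectors $2KM(i,j,0)$ with $0\le i,j<n$. The translated cubes have mutual distance at least $2$ and do not meet $T_L^{w'}$. Let $U\subseteq T_L$ and $U'\subseteq T_L^w$ be the unions of the corresponding translates of $T_M$ and $T_M^w$. Then
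\begin{align*}
\cI(T_L;T_L^w\,|\,T_L^{w'})&\ge H(U\,|\,T_L^{w'})+H(U'\,|\,T_L^{w'})-H(U\cup U'\,|\,T_L^{w'})\\
&\ge n^2\big\{H(T_M\,|\,Q^c)+H(T_M^w\,|\,Q^c)-H(T_M\cup T_M^w)\big\}\\
&\ge n^2\big\{\cI(T_M;T_M^w)-3\zeta M^2\big\}.
\end{align*}
In the second line, we conditioned the first two terms on all sites outside the cubes and used (F3). In the third term we dropped the condition and used subadditivity. Divide by $L^2$, let $n\to\infty$ and then $M\to\infty$. By \eqref{EqDifference},
$$\iota(w)-\iota(\infty)\ge(2K)^{-2}\{\iota(w)-3\zeta\}.$$
Since $K$ does not depend on $w$, we may let $w\to\infty$ and obtain $\iota(\infty)\le3\zeta$. This proves the claim.

Given $\zeta$, we can therefore choose $w$ with $C_\zeta\,\iota(w)^{1/2}<\zeta$. Then \eqref{EqSlab} with $A=\partial_wT_M$ and \eqref{EqBeta} imply \eqref{EqPlate}. The same proof applies to squares in the other two coordinate planes.

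\emph{Step 3: use of uniqueness.} Let $\psi$ be a bounded local function with translates $\psi^t$. Then
\begin{equation}\label{EqAverage}
|\Lambda_L|^{-1}\sum_{t\in\Lambda_L}\nu(\psi^t)\to\mu(\psi)\quad\text{as }L\to\infty,\text{ uniformly in all }\nu\text{ which are Gibbs in }\Lambda_{2L}.
\end{equation}
Indeed, consider any sequence of these averaged measures with $L\to\infty$. By (F1), their densities on each finite set are eventually uniformly bounded. By weak compactness in $L^2$, a diagonal argument and Kolmogorov's extension theorem, a subsequence converges on all bounded local functions. The limit is a stationary Gibbs measure, so it equals $\mu$.

\emph{Step 4: proof of \eqref{EqRatio}.} Fix $\zeta\in(0,1)$ and an $M\ge1/\zeta$ for which \eqref{EqPlate} holds in all three orientations. Put $w=\lceil\zeta M\rceil$. In this step the constants $C$ do not depend on $\zeta$. For large $L$, the surface $\Sigma=\Lambda_{4L}\setminus\Lambda_{4L-1}$ contains squares $A_i$ of side $M$, at mutual distance at least $2w$, whose union $A$ misses at most $C\zeta L^2$ sites of $\Sigma$.

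Let $\nu=\gamma_{\Lambda_{7L}}(y,\cdot)$ and let $G\in\cF(\Lambda_L)$ with $\nu(G)>0$. The measure $\nu'=\nu(\cdot\,|\,G)$ is Gibbs in $\Lambda_{7L}\setminus\Lambda_L$. By (F2) we have $g_{\Lambda_{4L}}=g_\Sigma$, and so $\mu(G)/\nu(G)=\nu'(\mu_\Sigma/\nu_\Sigma)$. Jensen's inequality, the inequality $D(\nu'_\Sigma\|\nu_\Sigma)\ge0$ and (F1) give
$$\log\frac{\nu(G)}{\mu(G)}\le\nu'\Big(\log\frac{\nu_\Sigma}{\mu_\Sigma}\Big)\le\nu'\Big(\log\frac{\nu'_\Sigma}{\mu_\Sigma}\Big)\le\nu'\Big(\log\frac{\nu'_A}{\mu_A}\Big)+C\zeta L^2.$$
Condition on the sites outside the boxes $A_i^{+(w-1)}$. Under both $\mu$ and $\nu'$, the $X_{A_i}$ are then independent with the densities $k_i$ from Step 1. Conditioning reduces entropy, so $\nu'(\log\nu'_A)\le\sum_i\nu'(\log k_i(X_{A_i}\,|\,X))$. By Jensen's inequality, $\log\mu_A(x)\ge\sum_i\int\log k_i(x_{A_i}\,|\,y')\,\mu(\mathrm dy')$. Therefore
$$\log\frac{\nu(G)}{\mu(G)}\le\sum_i\nu'(\psi_{A_i,w})+C\zeta L^2.$$
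The same bound holds if $\Sigma$ and the $A_i$ are translated by $t\in\Lambda_L$, and we average it over $t$. The measure $\nu'$ is Gibbs in $\Lambda_{2L}(s)$ for each $s\in\Sigma$, and each $\psi_{A_i,w}$ is a translate of one of three fixed functions. By \eqref{EqAverage}, \eqref{EqPsi} and \eqref{EqPlate}, each averaged term is thus at most $C\zeta M^2$ for large $L$, uniformly in $y$ and $G$. There are at most $CL^2/M^2$ terms. Hence $\nu(G)\le e^{C\zeta L^2}\mu(G)$. As $\zeta$ is arbitrary, this is \eqref{EqRatio}.
\end{proof}

We close with the form of the inequality which is used in nonparametric estimation.

\begin{corollary}\label{CorMax}
Under the assumptions of Theorem~\ref{ThmBernstein}, let $\mathbf n=|I|$ and $J\ge2$. Let $Z^{(1)},\dots,Z^{(J)}$ be families as in that theorem with $\Var Z^{(j)}(s)\le\sigma^2$. Then
$$\E\max_{j\le J}\Big|\frac1{\mathbf n}\sum_{s\in I}Z^{(j)}(s)\Big|\le C\Big(\sigma\sqrt{\frac{\log J}{\mathbf n}}+\frac{B(\log J)^{1/\tau}}{\mathbf n}\Big).$$
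\end{corollary}

\begin{proof}
The expected maximum is at most $J^{1/p}$ times the largest $L^p$-norm. Use \eqref{EqMoment} with $p=2+\log J$.
\end{proof}

For instance, consider kernel sums with bandwidth $h$ for a $d$-dimensional local statistic with a bounded density, evaluated on a grid of polynomial size. For a bounded, integrable kernel, $\sigma^2$ and $B$ are $O(h^{-d})$. Case (iii) with $\tau=2/5$ then gives the rate $\{\log\mathbf n/(\mathbf nh^d)\}^{1/2}$ of independent data as soon as $\mathbf nh^d\ge(\log\mathbf n)^4$. This holds in every lattice dimension and without assumption \eqref{ES}.

\appendix
\section{Appendix}

The first proposition combines known arguments. The comparison of $\rho$ with $\alpha$ is due to \citet{bradley}, and the passage from a contracting coupling to a spectral gap is due to \citet{chen}.

\begin{proposition}\label{PropMixing}
Let $X$ be a stationary, strongly mixing Markov random field. Then $\rho(k)\le\sin(2\pi\alpha(k))$ and $\rho(k)\le Ce^{-ck}$. Inequality \eqref{ES} holds if $N=2$, and also if $X$ is a nearest neighbor field with $\alpha(1)<1/4$.
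\end{proposition}

\begin{proof}
Let $f$ and $g$ be bounded, standardized local functions with correlation $r$, which depend on sets at distance at least $k$. Add up $n$ translates of the pair $(f,g)$ and divide by $\sqrt n$. By strong mixing, the translates become independent as their mutual distances grow. So we can arrange that the sums converge in law to a pair of standard normal variables with correlation $r$. The events that these are positive have covariance $\arcsin(r)/(2\pi)$, which is therefore at most $\alpha(k)$. This proves the first bound.

If $I$ is finite and $f\in L^2(\cF(I))$ is centered, then $\gamma_{I^{+(k-1)}}f$ is $\cF(\partial_kI)$-measurable and has norm at most $\rho(k)\|f\|_2$. It has the same covariance as $f$ with every function of the sites at distance at least $k+l$ from $I$. Hence $\rho(k+l)\le\rho(k)\rho(l)$, which gives the exponential decay.

Two orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$. Therefore, if $d_\infty(I,J)\ge k$,
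\begin{equation}\label{EqTwoBlocks}
(1-\rho(k))\Var f\le\E\Var(f\,|\,\cF(I))+\E\Var(f\,|\,\cF(J)).
\end{equation}
For a nearest neighbor field with $\alpha(1)<1/4$ we have $\rho(1)<1$. Let $I$ and $J$ be the even and the odd sites. Given one of these sets, the other sites are independent, so \eqref{ES} follows from the classical Efron--Stein inequality.

Now let $N=2$. Choose $k$ with $\rho(k)<1$ and put $I=2k\Z\times\Z$ and $J=I+(k,0)$. Consider a finite piece of a strip between two neighboring lines of $I$, with an arbitrary boundary condition. Its rows form a Markov chain in either direction, and by (F1) the transition densities are at least $b^{-2k}$. Suppose that we resample a block of consecutive rows under two boundary conditions which differ in one adjacent row. The results can then be coupled so that on average at most $b^{2k}$ rows of the block differ.

Take as blocks the intersections of the piece with all sets of $L=\lceil2b^{2k}\rceil+1$ consecutive rows which meet it. Let $M$ be their number, counted with multiplicity. Each row lies in $L$ blocks and is adjacent to at most two. So the average of the $M$ block kernels contracts the Lipschitz seminorm for the Hamming distance of rows by the factor $1-1/M$. This operator is self-adjoint, so its norm on centered functions is at most $1-1/M$. In other words, the variance is at most the sum of the expected conditional variances in the blocks. Within a block, the density is bounded above and below, and the classical Efron--Stein inequality applies up to a constant. Thus \eqref{ES} holds on the piece, with a constant which depends only on $k$ and $b$.

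By (F3) and tensorization, we conclude that
$$\E(f-\gamma_{\Lambda_{2kn}\setminus I}f)^2\le C\sum_s\E(f-\gamma_{\{s\}}f)^2$$
for all $n$. A bounded local $f$ involves only finitely many strips. By the lower bound on the transition densities, $\gamma_{\Lambda_{2kn}\setminus I}f$ is thus uniformly within $o(1)$ of an $\cF(I)$-measurable function as $n\to\infty$. So the same bound holds for $\E\Var(f\,|\,\cF(I))$, and likewise for $J$. Now \eqref{EqTwoBlocks} gives \eqref{ES}.
\end{proof}

The second proposition is a moment inequality which uses the random signs of \citet{bryc}. We include the proof because we need the dependence on $p$.

\begin{proposition}\label{PropCrude}
Let $Y_1,\dots,Y_n$ be centered with $|Y_i|\le B$, and put $v=\sum_i\E Y_i^2$. Assume that the maximal correlation between any two disjoint subfamilies is at most $1/4$. Then $\|\sum_iY_i\|_p\le C(p\sqrt v+p^2B)$ for all $p\ge2$, with an absolute constant $C$.
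\end{proposition}

\begin{proof}
With independent uniform signs $\xi_i$, put $S=\sum_iY_i$, $Q=\sum_iY_i^2$, $R=\sum_i\xi_iY_i$ and $S^\pm=(S\pm R)/2$. For fixed signs, $S^+$ and $S^-$ have correlation at most $1/4$, so that $\E S^2\le2\,\E R^2$. Averaging over the signs gives $\E S^2\le2v$, and the same holds for every subsum.

Fix the signs again and put $u^\pm=(|S^\pm|-\sqrt{8v})_+^{p/2}$. These variables vanish with probability at least $3/4$, so $\E u^\pm\le\frac12\|u^\pm\|_2$. Hence $\E u^+u^-\le\frac12\|u^+\|_2\|u^-\|_2$, and
$$\E\max(u^+,u^-)^2\le2\,\E(u^+-u^-)^2.$$
Put $T=(|S|-2\sqrt{8v})_+$. Since $\max(|S^+|,|S^-|)=(|S|+|R|)/2$, the mean value theorem gives
$$\E T^p\le2p^2\,\E\big[(T+|R|)^{p-2}R^2\big].$$
With $M=\max(T,p\sqrt Q)$, we have $(T+|R|)^{p-2}\le M^{p-2}e^{|R|/\sqrt Q}$ on $\{Q>0\}$. By Hoeffding's inequality, the average of $R^2e^{|R|/\sqrt Q}$ over the signs is at most $CQ$. Thus $\E M^p\le Cp^2\,\E[M^{p-2}Q]$. H\"older's inequality and $\sqrt v\le\|\sqrt Q\|_p$ now yield
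$$\|S\|_p\le Cp\,\|\sqrt Q\|_p\le Cp\,\|Q\|_p^{1/2}.$$
Applied to the variables $Y_i^2-\E Y_i^2$, this bound gives $\|Q\|_p\le v+CpB\|Q\|_p^{1/2}$. So $\|Q\|_p\le C(v+p^2B^2)$, and the claim follows.
\end{proof}

\end{document}
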